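# Optimal Public Disclosure in a Scalar Linear-Quadratic Mean Field Stackelberg Game with Partial Information and Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear-quadratic mean field Stackelberg game with scalar states in which each player sees only his or her own noise and nobody sees the common noise. The diffusion coefficients depend on the states, the controls and the state average. We let the leader commit, together with her control, to an arbitrary flow of public messages about her own noise. Under two assumptions that make the followers' mean field game well posed, a deterministic calendar is optimal in the limiting game: the leader tells everything on a closed set of dates and nothing elsewhere. The calendar is the contact set of a Riccati system with an obstacle, which we prove to be uniquely solvable on the whole horizon. For large $N$, the resulting policy is $O(N^{-1/2})$-optimal when $N$ followers answer every policy with their exact open-loop Nash equilibrium. Examples with constant coefficients show that the calendar can beat both secrecy and transparency by an arbitrarily large factor, and that the number of blackouts can grow linearly with the horizon.

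## 1 Introduction

Mean field games (MFGs), introduced by Lasry and Lions [2] and by Huang, Malhamé and Caines [3], describe large populations of weakly interacting agents. In a Stackelberg MFG, a leader commits to a strategy and the population responds with an equilibrium. Yong [4] treated linear-quadratic (LQ) stochastic leader-follower games, and Moon and Başar [5] treated a mean field version.

Si and Shi [1] studied such a game under partial information. Each agent observes one private Brownian motion, and a common noise is observed by no one. The followers want to track the leader but learn nothing about her noise, so they can track only her expected path. The leader, in turn, wants the crowd close to her. This raises a question that the model leaves aside: *if the leader may talk, what should she reveal, and when?*

This is a dynamic persuasion problem in the sense of Kamenica and Gentzkow [6]. Sayin, Akyol and Başar [7] reduced discrete-time Gaussian persuasion to a semidefinite program, whose extreme points in dimension one are all-or-nothing rules. Ball [8] used delayed reports on an exogenous diffusion to reward a receiver. Aïd et al. [9] optimized a fixed linear observation device under an ergodic criterion, also for a mean field of receivers. Gu and Zhang [10] developed dynamic programming over filtrations, under a hypothesis that excludes the later use of information left unused.

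For Stackelberg MFGs, Bergault, Cardaliaguet and Rainer [11] proved the existence of a relaxed optimal disclosure of a fixed random variable. The work closest to ours is that of Bergault, Cardaliaguet and Yan [12]. In an LQ trading model with small mean field coupling, they showed that a broker should hide a constant drift until one deterministic date and then reveal it.

In the model of [1], the secret is a diffusion steered by the leader. Its drift and volatility also depend on the crowd, and hence on earlier announcements. It need not be Gaussian, and its law is not given in advance. Our results are as follows; the first three are proved under Assumptions 2.1, 3.1 and 3.2.

- We minimize the leader's limiting cost over all controls and all public filtrations, including randomized and state-dependent ones. A deterministic calendar with a linear feedback is optimal, and we characterize all optimal policies (Theorem 3.4).
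- The calendar comes from a scalar Riccati equation reflected at one entry of a matrix Riccati equation. The two are coupled in both directions. We prove that this system is globally solvable (Theorem 3.3).
- The policy is $O(N^{-1/2})$-optimal against the exact equilibria of $N$ followers, for $N$ large (Theorem 4.1).
- With constant coefficients, we give a condition that rules out secrecy, an example in which secrecy and transparency are both arbitrarily bad, and one with at least $\lfloor T/\pi\rfloor$ blackouts (Section 5).

We borrow the dimension expansion of [4], and the splitting of a quadratic cost into a mean and a fluctuation from mean field LQ control [13]. The reduction of quadratic persuasion to second moments of conditional means is used in [7, 12].

Section 2 states the problem, and Section 3 solves the limiting game. Section 4 treats finitely many followers, Section 5 contains the examples, and Section 6 concludes.

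## 2 Problem formulation

Fix $T>0$. A complete probability space carries independent scalar Brownian motions $W,W_0,W_1,\dots$ and an independent uniform variable $\zeta$, which the leader may use to randomize. All filtrations satisfy the usual conditions. We write $L^2_{\mathbb G}$ for the $\mathbb G$-progressive processes with $\|u\|^2=\mathbb E\int_0^Tu^2dt<\infty$, and $\mathbf e_j$ for coordinate vectors. The notation $R\gg0$ means that $R$ is bounded below by a positive constant. The letter $K$ denotes constants depending only on $T$, the coefficients and the initial states.

For $j=0,1$, put
$$
\begin{aligned}
\mathsf b_j(x,u,z)&=A_jx+B_ju+E_jz+b_j,\\
\mathsf s_j(x,u,z)&=C_jx+D_ju+F_jz+\sigma_j,\\
\tilde{\mathsf s}_j(x,u,z)&=\tilde C_jx+\tilde D_ju+\tilde F_jz+\tilde\sigma_j.
\end{aligned}
$$
With $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$, the states of the leader and of follower $i$ satisfy
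$$
\begin{aligned}
dx_0&=\mathsf b_0(x_0,u_0,x^{(N)})dt+\mathsf s_0(x_0,u_0,x^{(N)})dW_0+\tilde{\mathsf s}_0(x_0,u_0,x^{(N)})dW,\\
dx_i&=\mathsf b_1(x_i,u_i,x^{(N)})dt+\mathsf s_1(x_i,u_i,x^{(N)})dW_i+\tilde{\mathsf s}_1(x_i,u_i,x^{(N)})dW,
\end{aligned}\tag{2.1}
$$
with $x_0(0)=\xi_0\in\mathbb R$ and $x_i(0)=\xi\in\mathbb R$. The costs are
$$
\begin{aligned}
\mathcal J_0&=\mathbb E\Big\{\int_0^T\big[R_0u_0^2+Q_0(x_0-x^{(N)})^2\big]dt+G_0x_0(T)^2\Big\},\\
\mathcal J_i&=\mathbb E\Big\{\int_0^T\big[R_1u_i^2+Q_1\big(x_i-\lambda x_0-(1-\lambda)x^{(N)}\big)^2\big]dt+G_1x_i(T)^2\Big\}.
\end{aligned}\tag{2.2}
$$
Up to a factor $\frac12$ in the costs, this is the model of [1]. The following assumption is in force throughout.

**Assumption 2.1.** All coefficients are bounded deterministic functions of time. Moreover $Q_j\ge0$ and $R_j\gg0$, while $G_j\ge0$ and $\lambda\in[0,1]$ are constants.

Let $\mathbb F^0$ be generated by $\zeta$ and $W_0$. A *policy* is a pair $\alpha=(\mathbb H,u_0)$, where $\mathbb H=(\mathcal H_t)$ is any subfiltration of $\mathbb F^0$ and $u_0\in L^2_{\mathbb F^0}$. The filtration $\mathbb H$ records the public messages. Follower $i$ knows the policy and chooses $u_i\in L^2_{\mathbb H^i}$, where $\mathbb H^i=\mathbb H\vee\mathbb F^{W_i}$.

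*Secrecy* means that $\mathbb H$ is trivial, as in the decentralized game of [1]. *Transparency* means that $\mathbb H=\mathbb F^0$.

**Problem 2.1.** Minimize $\mathcal J_0$ over all policies, when the followers answer each policy with a Nash equilibrium in $\prod_{i=1}^NL^2_{\mathbb H^i}$.

We write $\hat Y(t)=\mathbb E[Y(t)\mid\mathcal H_t]$ for the optional projection of a process $Y$.

## 3 Limiting Stackelberg-Nash equilibria

Fix a policy and a candidate mean control $v\in L^2_{\mathbb H}$. Define
$$
dz=\mathsf b_1(z,v,z)dt+\tilde{\mathsf s}_1(z,v,z)dW,\qquad z(0)=\xi .
$$
Replacing $x^{(N)}$ by $z$ in (2.1) and (2.2) gives states $\bar x_0,\bar x_i$ and costs $J_0,J_i$. Let $u_i[v]$ be the minimizer of the uniformly convex functional $J_i$. We call $v$ a *response* to the policy if $\widehat{u_i[v]}=v$.

**Problem 3.1.** Minimize $J_0$ over all policies, with $v$ the response.

### 3.1 Open-loop decentralized strategies of the followers

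We first integrate out the common noise. Let $(y,m,x)$ be the conditional expectation of $(\bar x_0,z,\bar x_i)$ given $\mathcal F^0_t\vee\mathcal F^{W_i}_t$. Since $W$ is independent of this filtration,
$$
\begin{aligned}
dy&=\mathsf b_0(y,u_0,m)dt+\mathsf s_0(y,u_0,m)dW_0,\qquad dm=\mathsf b_1(m,v,m)dt,\\
dx&=\mathsf b_1(x,u_i,m)dt+\mathsf s_1(x,u_i,m)dW_i .
\end{aligned}\tag{3.1}
$$
Thus $y$ is the leader's estimate of her own state, and $m$ is $\mathbb H$-adapted. By the tower property,
$$
d\hat y=\mathsf b_0(\hat y,\hat u_0,m)dt+dM,\qquad M(0)=0,\tag{3.2}
$$
for a square-integrable $\mathbb H$-martingale $M$, which may jump. We call $M$ the *news*.

Set $\mathbf l_0=(1,-1,0)^\top$, $\mathbf l_1=(-\lambda,\lambda-1,1)^\top$, $\mathbf C_0=\mathbf e_1(C_0,F_0,0)$, $\mathbf C_1=\mathbf e_3(0,F_1,C_1)$, and
$$
\mathbf A=\begin{pmatrix}A_0&E_0&0\\0&A_1+E_1&0\\0&E_1&A_1\end{pmatrix},\qquad
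\mathbf C_2=\begin{pmatrix}\tilde C_0&\tilde F_0&0\\0&\tilde C_1+\tilde F_1&0\\0&\tilde F_1&\tilde C_1\end{pmatrix}.
$$
Let $\Pi^0,\Pi^1\ge0$ solve the linear equations
$$
\dot\Pi^j+\Pi^j\mathbf A+\mathbf A^\top\Pi^j+\sum_{n=0}^2\mathbf C_n^\top\Pi^j\mathbf C_n+Q_j\mathbf l_j\mathbf l_j^\top=0,
$$
with $\Pi^0(T)=G_0\mathbf e_1\mathbf e_1^\top$ and $\Pi^1(T)=G_1\mathbf e_3\mathbf e_3^\top$. The third row and column of $\Pi^0$ vanish. Write $c=\Pi^0_{11}$, and let $(a_1,a_2,a_3)$ be the third row of $\Pi^1$.

**Lemma 3.1.** With $\tilde s=\big(\tilde{\mathsf s}_0(y,u_0,m),\tilde{\mathsf s}_1(m,v,m),\tilde{\mathsf s}_1(x,u_i,m)\big)^\top$,
$$
\begin{aligned}
J_0&=\mathbb E\Big\{\int_0^T\big[R_0u_0^2+Q_0(y-m)^2+\tilde s^\top\Pi^0\tilde s\big]dt+G_0y(T)^2\Big\},\\
J_i&=\mathbb E\Big\{\int_0^T\big[R_1u_i^2+Q_1(x-\lambda y-(1-\lambda)m)^2+\tilde s^\top\Pi^1\tilde s\big]dt+G_1x(T)^2\Big\}.
\end{aligned}
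$$

*Proof.* The error $\Delta=(\bar x_0-y,z-m,\bar x_i-x)^\top$ is orthogonal to $(y,m,x)$ at each time. It starts at $0$ and satisfies
$$
d\Delta=\mathbf A\Delta\,dt+\mathbf C_0\Delta\,dW_0+\mathbf C_1\Delta\,dW_i+(\mathbf C_2\Delta+\tilde s)dW.
$$
By Itô's formula for $\Delta^\top\Pi^j\Delta$, its contribution to the corresponding cost is $\mathbb E\int_0^T\tilde s^\top\Pi^j\tilde s\,dt$. ∎

Put
$$
\mathcal R_1=R_1+D_1^2P+\tilde D_1^2a_3,\qquad K_1=\mathcal R_1^{-1}\big[(B_1+C_1D_1)P+\tilde C_1\tilde D_1a_3\big],
$$
where
$$
\dot P+(2A_1+C_1^2)P+Q_1+\tilde C_1^2a_3-\mathcal R_1K_1^2=0,\qquad P(T)=G_1.\tag{3.3}
$$
The expression for $-\dot P$ is nonnegative at $P=0$ and is at most $K(1+P)$ for $P\ge0$. Hence (3.3) has a unique solution $P\ge0$ on $[0,T]$. Define
$$
\begin{aligned}
w&=a_1\tilde{\mathsf s}_0(\hat y,\hat u_0,m)+a_2\tilde{\mathsf s}_1(m,v,m)+a_3\tilde{\mathsf s}_1(0,0,m),\\
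h&=B_1\varphi+D_1P\,\mathsf s_1(0,0,m)+\tilde D_1w,\\
g&=A_1\varphi+P\,\mathsf b_1(0,0,m)+C_1P\,\mathsf s_1(0,0,m)+\tilde C_1w-Q_1(\lambda\hat y+(1-\lambda)m)-K_1h,\\
\varphi(t)&=\mathbb E\Big[\int_t^Tg\,ds\,\Big|\,\mathcal H_t\Big].
\end{aligned}\tag{3.4}
$$
The coefficient of $\varphi$ in $g$ is deterministic, so an integrating factor gives a unique solution $\varphi$.

**Theorem 3.1.** For every policy and every $v\in L^2_{\mathbb H}$, the best reply is $u_i[v]=-K_1x-\mathcal R_1^{-1}h$. Moreover, $v$ is a response if and only if
$$
v+K_1m+\mathcal R_1^{-1}h=0.\tag{3.5}
$$

*Proof.* Since $W_i$ is independent of $\mathcal F^0_T$, the conditional expectation of $(y,u_0)$ given $\mathcal H^i_t$ is $(\hat y,\hat u_0)$. By Lemma 3.1, up to terms not involving $u_i$, the running cost can be replaced by
$$
R_1u_i^2+Q_1x^2-2Q_1(\lambda\hat y+(1-\lambda)m)x+a_3(\tilde C_1x+\tilde D_1u_i)^2+2w(\tilde C_1x+\tilde D_1u_i).
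$$
The martingale part of $\varphi$ is an $\mathbb H^i$-martingale with zero covariation with $W_i$. Add the Itô drift of $Px^2+2\varphi x$ to the running cost. The terms involving $(x,u_i)$ become
$$
\mathcal R_1(u_i+K_1x)^2+2h(u_i+K_1x).
$$
Completing the square gives the best reply.

For this control, independence of $W_i$ and $\mathcal H_T$ gives $d\hat x=\mathsf b_1(\hat x,\hat u_i,m)dt$. Put $r=v-\hat u_i$ and $\delta=m-\hat x$. Then
$$
\dot\delta=A_1\delta+B_1r,\quad\delta(0)=0,\qquad v+K_1m+\mathcal R_1^{-1}h=r+K_1\delta.\tag{3.6}
$$
The Volterra map $r\mapsto r+K_1\delta$ is a bijection of $L^2_{\mathbb H}$, and both it and its inverse have norm at most $K$. So $r=0$ is equivalent to (3.5). ∎

**Remark 3.1.** The equation of [1] corresponding to (3.3) has $P$ in place of $a_3$. The two agree when $\tilde C_1=\tilde D_1=0$. In general a follower cannot correct errors that he never sees, so these are priced by $a_3$. The decoupling equation in [1] omits the $dW$ term that accounts for them. We use no result of [1].

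### 3.2 State feedback decentralized strategies of the followers

After multiplication by $\mathcal R_1$, the coefficient of $v$ in (3.5) is $\rho=\mathcal R_1+\tilde D_1^2a_2$.

**Assumption 3.1.** $|\rho|\gg0$.

This holds, for instance, if $\tilde D_1=0$. Let $X=(\hat y,m,1)^\top$. Solving (3.5) for $v$ and substituting in (3.1), (3.2) and (3.4) gives
$$
\begin{aligned}
v&=\kappa_1X+\kappa_2\hat u_0+\kappa_3\varphi,\qquad g=n_1X+n_2\hat u_0+n_3\varphi,\\
dX&=(L_1X+L_2\hat u_0+L_3\varphi)dt+\mathbf e_1dM.
\end{aligned}\tag{3.7}
$$
This defines bounded deterministic coefficients $\kappa_j,n_j,L_j$, which do not depend on the policy.

**Assumption 3.2.** The equation
$$
\dot\Theta+\Theta L_1+n_3\Theta+\Theta L_3\Theta+n_1=0,\qquad\Theta(T)=0,\tag{3.8}
$$
has a solution $\Theta:[0,T]\to\mathbb R^{1\times3}$.

Put $\iota(t)=\exp\int_0^t(n_3+\Theta L_3)ds$, $\beta=\iota(n_2+\Theta L_2)$ and
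$$
\mathsf v(X,u,\psi)=(\kappa_1+\kappa_3\Theta)X+\kappa_2u+\kappa_3\psi/\iota .
$$

**Theorem 3.2.** Let Assumption 3.1 hold. Then Assumption 3.2 holds if and only if every policy has exactly one response. In that case the response is characterized by $v=\mathsf v(X,\hat u_0,\psi)$, where
$$
\psi(t)=\mathbb E\Big[\int_t^T\beta\hat u_0\,ds\,\Big|\,\mathcal H_t\Big].\tag{3.9}
$$
Furthermore, $v\mapsto v-\widehat{u_i[v]}$ is then an affine bijection of $L^2_{\mathbb H}$ with a $K$-Lipschitz inverse.

*Proof.* Suppose that $\Theta$ exists and that $v$ is a response. By (3.7) and (3.8), the process $\psi=\iota(\varphi-\Theta X)$ has drift $-\beta\hat u_0$ and terminal value $0$. This gives (3.9) and $v=\mathsf v(X,\hat u_0,\psi)$.

Conversely, define $\psi$ by (3.9) and insert $v=\mathsf v(X,\hat u_0,\psi)$ in the equations for $(y,m)$. Conditional expectation is an $L^2$ contraction, so Picard iteration gives a unique solution of this forward system. Reversing the computation shows that $\varphi=\Theta X+\psi/\iota$ satisfies (3.4) and (3.5).

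Now replace the right side of (3.5) by $\phi\in L^2_{\mathbb H}$. Then $\phi$ enters (3.7) as a second input alongside $\hat u_0$. The same argument, with the same $\Theta$, gives a unique solution $v$. By Gronwall's inequality it is $K$-Lipschitz in $\phi$. The last assertion follows from (3.6).

Finally, suppose that Assumption 3.2 fails. Solve
$$
\dot U=L_1U+L_3Y,\qquad\dot Y=-n_1U-n_3Y,\qquad(U,Y)(T)=(I_3,0).
$$
If $U$ were invertible on $[0,T]$, then $YU^{-1}$ would solve (3.8). So $U(t_0)x^\circ=0$ for some $t_0\in[0,T)$ and $x^\circ\ne0$. The function $v^\circ=(\kappa_1U+\kappa_3Y)x^\circ$ does not vanish a.e. on $[t_0,T]$, since otherwise $Ux^\circ$ would remain zero up to time $T$.

Let $\mathbb H$ reveal only a fair sign $\varsigma$, generated from $\zeta$, at time $t_0$. The process $\varsigma(Ux^\circ,Yx^\circ)1_{[t_0,T]}$ solves the homogeneous equations for $(X,\varphi)$, because for $t_0>0$ the jump of its last component is a martingale increment. Adding $\varsigma v^\circ1_{[t_0,T]}$ to a response therefore gives another one. So there cannot be exactly one. ∎

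Assumptions 3.1 and 3.2 are in force in the rest of Sections 3 and 4.

### 3.3 The Riccati system of the leader

We now allow any $X=(X_1,X_2,X_3)^\top\in\mathbb R^3$, with the convention that $b_j,\sigma_j,\tilde\sigma_j$ are multiplied by $X_3$. For $\chi\ge0$ and $\mathsf v=\mathsf v(X,u,\psi)$, define
$$
\begin{aligned}
\mathsf a(X,u,\psi)&=\big(\mathsf b_0(X_1,u,X_2),\ \mathsf b_1(X_2,\mathsf v,X_2),\ 0\big)^\top,\\
\ell^\chi(X,u,\psi)&=R_0u^2+Q_0(X_1-X_2)^2+\tilde s^\top\Pi^0\tilde s+\chi\,\mathsf s_0(X_1,u,X_2)^2,
\end{aligned}
$$
where now $\tilde s=\big(\tilde{\mathsf s}_0(X_1,u,X_2),\tilde{\mathsf s}_1(X_2,\mathsf v,X_2),0\big)^\top$. The map $\mathsf a$ is linear, and $\ell^\chi$ is a quadratic form with $\ell^\chi\ge R_0u^2$.

For $Z=(X,\eta)\in\mathbb R^4$ and a symmetric $4\times4$ matrix $\Gamma$, write $\Gamma Z=(p,q)\in\mathbb R^3\times\mathbb R$. Set
$$
H(Z,u,\psi)=\ell^\chi(X,u,\psi)+2p^\top\mathsf a(X,u,\psi)+2\beta\eta u,
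$$
$$
u^*(Z)=\arg\min_uH(Z,u,q),\qquad\nu^*(Z)=\tfrac12\partial_\psi H(Z,u^*(Z),q).
$$
Both $u^*$ and $\nu^*$ are linear in $Z$. Define the symmetric matrix $\mathcal M(t,\chi,\Gamma)$ by $Z^\top\mathcal MZ=H(Z,u^*(Z),q)$. The coefficient of $u^2$ in $H$ is at least $R_0$, so $\mathcal M$ is locally Lipschitz in $(\chi,\Gamma)$, uniformly in $t$. Taylor's formula in $(u,\psi)$ gives
$$
H(Z,u,\psi)=Z^\top\mathcal MZ+2\nu^*(Z)(\psi-q)+\ell^\chi(0,u-u^*(Z),\psi-q).\tag{3.10}
$$

Also put
$$
\begin{gathered}
\mathcal R_0=R_0+D_0^2\chi+\tilde D_0^2c,\qquad K_0=\mathcal R_0^{-1}\big[(B_0+C_0D_0)\chi+\tilde C_0\tilde D_0c\big],\\
f(t,\chi)=(2A_0+C_0^2)\chi+Q_0+\tilde C_0^2c-\mathcal R_0K_0^2 .
\end{gathered}
$$
We look for $(\Gamma,\chi,k)$, with $k$ continuous and nondecreasing and $k(T)=0$, such that
$$
\left\{\begin{aligned}
&\dot\Gamma+\mathcal M(t,\chi,\Gamma)=0,&&\Gamma(T)=G_0\mathbf e_1\mathbf e_1^\top,\\
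&d\chi=-f(t,\chi)dt+dk,&&\chi(T)=G_0,\\
&0\le\chi\le\gamma:=\Gamma_{11},&&\textstyle\int_0^T(\gamma-\chi)\,dk=0.
\end{aligned}\right.\tag{3.11}
$$
Here $\gamma$ is the price of a unit of variance that is made public, and $\chi$ is the price of a unit that is still secret. The obstacle reflects the fact that a secret can always be told.

**Lemma 3.2.** Let $\chi\ge0$ be continuous, and let $\Gamma$ solve the first line of (3.11) on $[t,T]$. Let $M$ be a square-integrable $\mathbb H$-martingale with $M(t)=0$, and put $\mu((t,s])=\mathbb EM(s)^2$. Given $u,\psi\in L^2_{\mathbb H}$ and $Z(t)\in\mathbb R^4$, let
$$
dX=\mathsf a(X,u,\psi)ds+\mathbf e_1dM,\qquad\dot\eta=\nu^*(Z).
$$
Call $(u,\psi)$ *compatible* if (3.9) holds on $[t,T]$ with $u$ in place of $\hat u_0$.

(i) If $(u,\psi)$ is compatible, then
$$
\begin{aligned}
&\mathbb E\Big\{\int_t^T\ell^\chi(X,u,\psi)ds+G_0X_1(T)^2+2\eta(t)\psi(t)\Big\}\\
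&\qquad=Z(t)^\top\Gamma(t)Z(t)+\int_{(t,T]}\gamma\,d\mu+\mathbb E\int_t^T\ell^\chi(0,u-u^*(Z),\psi-q)ds.
\end{aligned}
$$

(ii) If $u=u^*(Z)$, then $(u,\psi)$ is compatible if and only if $\psi=q$.

*Proof.* (i) Apply Itô's formula to $Z^\top\Gamma Z-2\eta\psi$. Its drift is
$$
-Z^\top\mathcal MZ+2p^\top\mathsf a(X,u,\psi)-2\nu^*(Z)(\psi-q)+2\beta\eta u .
$$
By (3.10), this equals $\ell^\chi(0,u-u^*(Z),\psi-q)-\ell^\chi(X,u,\psi)$. The only second-order term is $\gamma\,d[M]$, whose expectation is $\gamma\,d\mu$. The stochastic integrals are martingales, since $Z$ has a square-integrable supremum and the integrators are square-integrable martingales.

(ii) Differentiate $Z^\top\mathcal MZ=H(Z,u^*(Z),q)$ with respect to $\eta$. Since $\partial_uH=0$ at $u^*$,
$$
(\mathcal MZ)_4=\beta u^*+\sum_{j=1}^3\Gamma_{4j}\mathsf a_j(X,u^*,q)+\Gamma_{44}\nu^*.
$$
Consequently $q=(\Gamma Z)_4$ satisfies $q(T)=0$ and
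$$
dq=\Big[-\beta u^*+(\psi-q)\sum_{j=1}^3\Gamma_{4j}\mathsf a_j(0,0,1)\Big]ds+\Gamma_{41}dM.
$$
If $\psi=q$, this is compatibility. If $(u,\psi)$ is compatible, then $\psi-q$ solves a homogeneous linear backward equation with zero terminal value, so it vanishes. ∎

**Theorem 3.3.** Under Assumptions 2.1, 3.1 and 3.2, system (3.11) has a unique solution on $[0,T]$.

*Proof.* We use Skorokhod's lemma [14, Lemma 3.6.14] in reversed time. If $F$ is continuous and $F(T)=0$, then $k(t)=\min_{[t,T]}F$ is the only continuous nondecreasing function with $k(T)=0$, $k\le F$ and $\int(F-k)dk=0$.

Take $F(t)=\gamma(t)-G_0-\int_t^Tf\,ds$. Apart from the condition $\chi\ge0$, system (3.11) is then equivalent to
$$
\Gamma(t)=G_0\mathbf e_1\mathbf e_1^\top+\int_t^T\mathcal M(s,\chi,\Gamma)ds,\qquad
\chi(t)=\min_{t\le t'\le T}\Big\{\gamma(t')+\int_t^{t'}f(s,\chi)ds\Big\}.\tag{3.12}
$$
In $\mathcal M$ and $f$, replace $\chi$ by $\chi^+$ and truncate the arguments $\chi^+$ and $\Gamma$ at a large level. Substitute the first equation into the second. The resulting map on continuous pairs $(\Gamma,\chi)$ changes at time $t$ by at most a constant times the integral over $[t,T]$ of the change in its argument. Picard iteration therefore gives a unique fixed point.

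Consider an interval $[t_1,T]$ on which the truncation is inactive. We bound the solution there independently of the truncation level. Taking $t'=T$ and using $f\le K(1+\chi^+)$ gives $\chi^+\le K$ by Gronwall's inequality.

Next apply Lemma 3.2 with $\chi^+$, trivial $\mathbb H$ and $M=0$. For $t\ge t_1$ and $Z=(X(t),\eta)$, it gives
$$
Z^\top\Gamma(t)Z=\min_{u\in L^2(t,T)}\Big\{\int_t^T\big[\ell^{\chi^+}(X,u,\psi)+2\eta\beta u\big]ds+G_0X_1(T)^2\Big\},\tag{3.13}
$$
where $\eta$ is a fixed number, $\psi(s)=\int_s^T\beta u$ and $\dot X=\mathsf a(X,u,\psi)$. Indeed, by part (i) the left side is a lower bound for each $u$. By part (ii) it is attained by the linear closed loop $u=u^*(Z)$, $\psi=q$.

Testing $u=0$ and using $\ell^{\chi^+}\ge R_0u^2$, we obtain
$$
-\eta^2\int_0^T\beta^2R_0^{-1}ds\le Z^\top\Gamma(t)Z\le K|Z|^2.
$$
Hence $|\Gamma|\le K$ and $\gamma\ge0$. By continuity, a sufficiently high truncation level is never reached.

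It remains to show $\chi\ge0$. If $\chi(t)<0$, let $t'>t$ be the first later zero of $\chi$. On $[t,t')$ we have $\chi<\gamma$, so $k$ is constant there. Then $\chi(t)=\int_t^{t'}f(s,0)ds\ge0$, a contradiction.

Any two solutions of (3.11) solve the same truncated system at a large enough level, which proves uniqueness. ∎

### 3.4 Optimal disclosure and feedback strategy of the leader

Define the *calendar* and its filtration by
$$
\mathcal D=\{t:\chi(t)=\gamma(t)\},\qquad\theta(t)=\max\big(\{0\}\cup(\mathcal D\cap[0,t])\big),\qquad\mathcal H^*_t=\mathcal F^{W_0}_{\theta(t)}.
$$
The set $\mathcal D$ is closed, so $\theta$ and $\mathbb H^*$ are right-continuous. The components of $[0,T]\setminus\mathcal D$ are called *blackouts*.

Given a policy and its response, put
$$
\check y=y-\hat y,\qquad\check u=u_0-\hat u_0,\qquad\Sigma(t)=\mathbb E\check y(t)^2,\qquad\mu((0,t])=\mathbb EM(t)^2.
$$
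Let $Z=(\hat y,m,1,\eta)^\top$, where $\dot\eta=\nu^*(Z)$ and $\eta(0)=0$. Thus $Z(0)=Z_0:=(\xi_0,\xi,1,0)^\top$.

**Theorem 3.4.** Under Assumptions 2.1, 3.1 and 3.2, the value of Problem 3.1 is $V=Z_0^\top\Gamma(0)Z_0$. A policy is optimal if and only if

(a) $\mu([0,T]\setminus\mathcal D)=0$, so that there is no news during blackouts;

(b) $\Sigma(t)=0$ for $dk$-almost every $t$, so that $y(t)$ is public at these dates;

(c) $u_0=u^*(Z)-K_0(y-\hat y)$.

There is an optimal policy $\alpha^*$ whose filtration is $\mathbb H^*$.

*Proof.* The variables $\check y(t)$ and $\check u(t)$ are orthogonal to all square-integrable $\mathcal H_t$-measurable variables, including $m(t)$ and $v(t)$. Lemma 3.1 and Theorem 3.2 therefore give $J_0=\hat J+\check J$, where
$$
\begin{aligned}
\hat J&=\mathbb E\Big\{\int_0^T\ell^0(X,\hat u_0,\psi)dt+G_0\hat y(T)^2\Big\},\\
\check J&=\mathbb E\int_0^T\big[R_0\check u^2+Q_0\check y^2+c(\tilde C_0\check y+\tilde D_0\check u)^2\big]dt+G_0\Sigma(T).
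\end{aligned}
$$
Since $\Sigma=\mathbb Ey^2-\mathbb E\hat y^2$, equations (3.1) and (3.2) yield $\Sigma(0)=0$ and
$$
d\Sigma=\mathbb E\big[2\check y(A_0\check y+B_0\check u)+(C_0\check y+D_0\check u)^2+\mathsf s_0(\hat y,\hat u_0,m)^2\big]dt-d\mu.\tag{3.14}
$$
Integrate $d(\chi\Sigma)$, using the continuity of $\chi$, and complete the square in $\check u$. This gives
$$
\check J=\mathbb E\int_0^T\big[\mathcal R_0(\check u+K_0\check y)^2+\chi\,\mathsf s_0(\hat y,\hat u_0,m)^2\big]dt-\int\chi\,d\mu+\int\Sigma\,dk.
$$
The term $\chi\,\mathsf s_0^2$ turns $\ell^0$ into $\ell^\chi$. Lemma 3.2(i) now shows that, for every policy,
$$
\begin{aligned}
J_0=V&+\int(\gamma-\chi)\,d\mu+\int\Sigma\,dk\\
&+\mathbb E\int_0^T\big[\ell^\chi(0,\hat u_0-u^*(Z),\psi-q)+\mathcal R_0(\check u+K_0\check y)^2\big]dt.
\end{aligned}\tag{3.15}
$$
The three terms after $V$ are nonnegative. The first two vanish exactly under (a) and (b). If the third vanishes, then $\hat u_0=u^*(Z)$ and $\check u=-K_0\check y$, which is (c). Conversely, (c) implies $\psi=q$ by Lemma 3.2(ii), and then the third term vanishes.

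It remains to attain $V$. Take $\mathbb H=\mathbb H^*$, and solve the equations for $(y,m,\eta)$ with
$$
u_0=u^*(Z)-K_0(y-\hat y),\qquad v=\mathsf v(X,u^*(Z),q).
$$
Picard iteration gives a unique solution, with $y$ adapted to $\mathbb F^{W_0}$ and $(m,\eta)$ adapted to $\mathbb H^*$. Then $\hat u_0=u^*(Z)$. By Lemma 3.2(ii), $q$ satisfies (3.9), so $v$ is the response to this policy. Thus (c) holds.

On each blackout $\mathbb H^*$ is constant, hence so is the martingale $M$. This gives (a). For $t\in\mathcal D$ we have $\mathcal H^*_t=\mathcal F^{W_0}_t$, so $\Sigma(t)=0$. Since $dk$ is carried by $\mathcal D$, (b) holds. ∎

**Remark 3.2.** One may require the leader's actions to be public, that is, $u_0\in L^2_{\mathbb H}$. Then $\check u=0$. Theorems 3.3 and 3.4 remain true, with the same proofs, if $K_0$ is replaced by $0$ in $f$ and in (c).

## 4 $\varepsilon$-Stackelberg-Nash equilibria analysis

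We return to Problem 2.1. The followers re-optimize exactly after every change of policy.

**Definition 4.1.** Suppose that every policy $\alpha$ induces a unique Nash equilibrium of the $N$ followers, and let $\mathcal J^N_0(\alpha)$ be the resulting cost of the leader. A policy $\bar\alpha$ gives an *$\varepsilon$-Stackelberg-Nash equilibrium* if $\mathcal J_0^N(\bar\alpha)\le\inf_\alpha\mathcal J_0^N(\alpha)+\varepsilon$.

**Theorem 4.1.** Let Assumptions 2.1, 3.1 and 3.2 hold. There is $N_0$ such that, for $N\ge N_0$, every policy $\alpha=(\mathbb H,u_0)$ induces a unique Nash equilibrium, and
$$
\Big|\sqrt{\mathcal J_0^N(\alpha)}-\sqrt{J_0(\alpha)}\Big|\le\frac{K(1+\|u_0\|)}{\sqrt N}.\tag{4.1}
$$
The policy $\alpha^*$ gives an $\varepsilon$-Stackelberg-Nash equilibrium with $\varepsilon=K/\sqrt N$.

The proof rests on three lemmas. Fix a policy, and give $\mathcal U=\prod_{i=1}^NL^2_{\mathbb H^i}$ the norm $\|u\|_N^2=\frac1N\sum_i\|u_i\|^2$. For $u\in\mathcal U$, put
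$$
v=\frac1N\sum_{i=1}^N\hat u_i,\qquad\Xi=1+\|u_0\|+\|u\|_N,
$$
and let $z,\bar x_0,\bar x_i$ be the corresponding limiting states.

**Lemma 4.1.** For every $u\in\mathcal U$ and every $i$,
$$
\sup_t\mathbb E\big[|x^{(N)}-z|^2+|x_0-\bar x_0|^2+|x_i-\bar x_i|^2\big]\le K\Xi^2/N.
$$

*Proof.* Gronwall's inequality gives $\frac1N\sum_j\mathbb Ex_j(t)^2\le K\Xi^2$. The variables $u_j(t)$ are conditionally independent given $\mathcal H_t$, so $\|\frac1N\sum_ju_j-v\|^2\le\|u\|_N^2/N$.

The difference $x^{(N)}-z$ solves a linear equation with two sources. One is $\frac1N\sum_ju_j-v$. The other is the martingale $\frac1N\sum_j\int\mathsf s_1(x_j,u_j,x^{(N)})dW_j$, whose second moment is at most $K\Xi^2/N$. This proves the first estimate. The other two differences solve linear equations whose only source is $x^{(N)}-z$. ∎

Let $\mathcal G^N_i(u)\in L^2_{\mathbb H^i}$ be the gradient of $\mathcal J_i$ with respect to $u_i$. Let $\mathcal G_i(u)$ be the gradient of $J_i$ with respect to $u_i$, with $v$ frozen. Both $\mathcal G^N$ and $\mathcal G$ are affine maps on $\mathcal U$. By convexity, the Nash equilibria are the zeros of $\mathcal G^N$.

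**Lemma 4.2.** $\|\mathcal G^N(u)-\mathcal G(u)\|_N\le K\Xi/\sqrt N$.

*Proof.* Change $u_i$ by $\phi$ with $\|\phi\|=1$, and denote the resulting changes of the states by $\delta$. Since $N|\delta x^{(N)}|^2\le\sum_{j\ge1}|\delta x_j|^2$, Gronwall's inequality gives $\sum_{j\ge1}\mathbb E|\delta x_j(t)|^2\le K$. Hence $\delta x^{(N)}$, and therefore also $\delta x_0$ and $\delta x_i-\delta\bar x_i$, have second moments at most $K/N$.

The first variation of $\mathcal J_i$ is twice the expectation of
$$
\int_0^T\Big[R_1u_i\phi+Q_1\,\mathbf l_1^\top(x_0,x^{(N)},x_i)^\top\,\mathbf l_1^\top(\delta x_0,\delta x^{(N)},\delta x_i)^\top\Big]dt+G_1x_i(T)\delta x_i(T).
$$
That of $J_i$ has the same form, with states $(\bar x_0,z,\bar x_i)$ and variations $(0,0,\delta\bar x_i)$. These states have second moments at most $K(\Xi+\|u_i\|)^2$. Lemma 4.1 and the Cauchy-Schwarz inequality give
$$
\|\mathcal G_i^N(u)-\mathcal G_i(u)\|\le K(\Xi+\|u_i\|)/\sqrt N.
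$$
Square and average over $i$. ∎

**Lemma 4.3.** The map $\mathcal G$ is a bijection with a $K$-Lipschitz inverse.

*Proof.* The linear part of $\mathcal G_i$ is $\mathcal A_iu_i+\mathcal B_iv$, where $\|\mathcal B_i\|\le K$ and the Hessian $\mathcal A_i$ satisfies $K^{-1}\le\mathcal A_i\le K$. The operator $\mathcal Tv=-(\mathcal A_i^{-1}\mathcal B_iv)^\wedge$ is the linear part of $v\mapsto\widehat{u_i[v]}$, and it does not depend on $i$.

With $v=\frac1N\sum_i\hat u_i$, the equations $\mathcal A_iu_i+\mathcal B_iv=r_i$ are equivalent to
$$
u_i=\mathcal A_i^{-1}(r_i-\mathcal B_iv),\qquad(I-\mathcal T)v=\frac1N\sum_i(\mathcal A_i^{-1}r_i)^\wedge .
$$
By Theorem 3.2, $I-\mathcal T$ has an inverse of norm at most $K$. So there is a unique solution, and $\|u\|_N\le K\|r\|_N$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.2 to $su$, divide by $s$ and let $s\to\infty$. The linear parts of $\mathcal G^N$ and $\mathcal G$ then differ in norm by at most $K/\sqrt N$. By Lemma 4.3 and a Neumann series, $\mathcal G^N$ has a $K$-Lipschitz inverse for $N\ge N_0$, with $N_0$ independent of the policy. Let $u^N$ be its unique zero.

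The zero $u^\alpha$ of $\mathcal G$ consists of the best replies to the mean field response. It satisfies $\|u^\alpha\|_N\le K\|\mathcal G(0)\|_N\le K(1+\|u_0\|)$. Hence
$$
\|u^N-u^\alpha\|_N\le K\|\mathcal G^N(u^\alpha)-\mathcal G(u^\alpha)\|_N\le K(1+\|u_0\|)/\sqrt N.
$$
The square root of the leader's cost is a seminorm of her control, her state and the state average. So (4.1) follows from Lemma 4.1 at $u^N$ and the Lipschitz dependence of $(\bar x_0,z)$ on $v$.

In particular, $\mathcal J^N_0(\alpha^*)\le V+K/\sqrt N$. Any policy $\alpha$ with a smaller cost has $\|u_0\|\le K$, because $R_0\gg0$. For such a policy, (4.1) and Theorem 3.4 give $\mathcal J^N_0(\alpha)\ge V-K/\sqrt N$. ∎

## 5 Examples

### 5.1 A class in which secrecy is not optimal

**Proposition 5.1.** Let Assumptions 2.1, 3.1 and 3.2 hold with constant coefficients. Suppose that $G_0=0$, $\lambda Q_0Q_1>0$ and $\omega:=B_1+\tilde C_0\tilde D_1\ne0$. Then $dk$ charges every neighborhood of $T$. A policy with trivial $\mathbb H$ can be optimal only if its process $y$ is deterministic.

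*Proof.* Suppose that $k$ is constant near $T$, and let $t=T-\tau$ with $\tau$ small. On $[t,T]$, the functions $\chi,\Pi^0,K_0,a_1,a_2$ are $O(\tau)$. Let
$$
\dot y^\circ=(A_0-B_0K_0)y^\circ,\qquad y^\circ(t)=1,\qquad u=-K_0y^\circ.
$$
Integrating $d(\chi (y^\circ)^2)$ gives
$$
\chi(t)=\int_t^T\big[R_0u^2+Q_0(y^\circ)^2+c(\tilde C_0y^\circ+\tilde D_0u)^2+\chi(C_0y^\circ+D_0u)^2\big]ds.
$$

Use this $u$ in (3.13) with $Z=\mathbf e_1$, and write $X=(y,m,0)^\top$. The associated $(v,\varphi)$ satisfies (3.4) and (3.5) without constant terms. Boundedness of the coefficients gives $y=1+O(\tau)$ and $m,\varphi=O(\tau)$. Then (3.5) gives $v=O(\tau)$, so $m=O(\tau^2)$ and $y-y^\circ=O(\tau^3)$.

It follows that $g=-\lambda Q_1+O(\tau)$. Also $\dot a_1+(A_0+A_1+\tilde C_0\tilde C_1)a_1=\lambda Q_1$. Thus both $\varphi(s)$ and $a_1(s)$ equal $-\lambda Q_1(T-s)+O(\tau^2)$, and
$$
v(s)=\frac{\lambda Q_1\omega}{\mathcal R_1(T)}(T-s)+O(\tau^2),\qquad m(s)=B_1\int_t^sv+O(\tau^3).
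$$
Since $\Pi^0_{12}(s)=-Q_0(T-s)+O(\tau^2)$, we obtain
$$
\begin{aligned}
\gamma(t)-\chi(t)&\le-2Q_0\int_t^T\big[m+\tilde C_0\tilde D_1(T-s)v\big]ds+O(\tau^4)\\
&=-\frac{2\lambda Q_0Q_1\omega^2}{3\mathcal R_1(T)}\tau^3+O(\tau^4).
\end{aligned}
$$
This contradicts $\chi\le\gamma$.

For an optimal policy with trivial $\mathbb H$ we have $\mu=0$, so (c) and (3.14) give $\dot\Sigma\ge-K\Sigma$. By (b), $\Sigma$ vanishes at dates arbitrarily close to $T$. Hence $\Sigma\equiv0$. ∎

### 5.2 Recurrent blackouts

Take
$$
E_0=-3,\quad A_1=-2,\quad E_1=3,\quad\sigma_0=B_1=R_0=R_1=Q_1=G_1=\lambda=1.
$$
Let the other coefficients of (2.1) and the initial states be zero, and let $Q_0$ be constant. In this example the leader acts only through her messages.

**Proposition 5.2.** For these data, Assumptions 3.1 and 3.2 hold for every $T$.

(i) If $Q_0=0$ and $G_0=1$, then $V\le\pi/2$. In the limiting game, secrecy costs at least $T$ and transparency costs at least $T/2-1/4$.

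(ii) If $Q_0=1$ and $G_0=2$, the dates $T-n\pi$, $1\le n\le\lfloor T/\pi\rfloor$, lie in distinct blackouts. Every optimal policy gives no news during these blackouts and makes $y$ public at some date between any two of them.

*Proof.* Here $\rho=1$ and $v=-(Pm+\varphi)$. The deterministic homogeneous form of (3.7) is
$$
\dot y=-3m,\qquad\dot m=m+v,\qquad\dot v=2v+m-y,\qquad(m+v)(T)=0.
$$
Measure time $s$ from $T-\tau$. The system becomes $y'''-3y''+y'-3y=0$ with $y''(\tau)=0$, and its characteristic roots are $3$ and $\pm\mathrm i$.

The solutions with $y(0)=y'(0)=0$ are the multiples of $e^{3s}-\cos s-3\sin s$. The second derivative of this function at $\tau$ is
$$
d(\tau)=9e^{3\tau}+\cos\tau+3\sin\tau\in[5e^{3\tau},10e^{3\tau}].
$$
So the matrix $U$ in the proof of Theorem 3.2 is always invertible, and Assumption 3.2 holds.

The solution with $y(0)=1$ and $m(0)=0$ is
$$
y(s)=\cos s+\epsilon(e^{3s}-\cos s-3\sin s),\qquad\epsilon=\cos\tau/d(\tau).
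$$
It satisfies $y(\tau)=10\epsilon e^{3\tau}$, so $|y(\tau)|\ge|\cos\tau|$, with equality when $\cos\tau=0$. Since $u$ does not enter the dynamics and $f=Q_0$, formulas (3.12) and (3.13) give
$$
\begin{gathered}
\gamma(T-\tau)=G_0y(\tau)^2+Q_0\int_0^\tau(y-m)^2ds,\qquad V=\int_0^T\chi\,dt,\\
\chi(T-\tau)=Q_0\tau+\min_{[0,\tau]}\Lambda,\qquad\text{where }\Lambda(\tau):=\gamma(T-\tau)-Q_0\tau .
\end{gathered}
$$

(i) We have $\chi\le1$, and $\chi(T-\tau)=0$ for $\tau\ge\pi/2$. Hence $V\le\pi/2$. Under secrecy $m=0$ and $y=W_0$, so the cost is at least $T$. Under transparency $M=W_0$, so by (3.15) the cost is at least
$$
\int_0^T\gamma\,dt\ge\int_0^T\cos^2\tau\,d\tau\ge\frac T2-\frac14.
$$

(ii) We have
$$
y-m=\cos s-\tfrac13\sin s+\epsilon\big(2e^{3s}-2\cos s-\tfrac83\sin s\big).
$$
The last term has $L^1(0,\tau)$ norm at most $\frac{16}{45}|\cos\tau|$. Moreover $|\cos s-\frac13\sin s|\le\sqrt{10}/3$, and
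$$
\int_0^\tau\big(\cos s-\tfrac13\sin s\big)^2ds=\tfrac59\tau-\tfrac13+\tfrac13\cos^2\tau+\tfrac49\sin\tau\cos\tau .
$$
Therefore
$$
\Lambda(\tau)+\tfrac49\tau+\tfrac13\ge\tfrac73\cos^2\tau-\tfrac54|\cos\tau|,
$$
with equality when $\cos\tau=0$. The right side exceeds $-\frac15$ everywhere and exceeds $1$ at $\tau=n\pi$. Since $\frac15<\frac49\cdot\frac\pi2<1$, for $n\ge1$ we get
$$
\Lambda(n\pi)>\Lambda\big((n-\tfrac12)\pi\big),\qquad\Lambda\big((n+\tfrac12)\pi\big)<\min_{[0,n\pi]}\Lambda .
$$
The first inequality shows that $T-n\pi\notin\mathcal D$. Since $k(T-\tau)=\min_{[0,\tau]}\Lambda-G_0$, the second shows that $dk$ charges $\big(T-(n+\frac12)\pi,\,T-n\pi\big)$ whenever this interval lies in $[0,T]$. Conditions (a) and (b) of Theorem 3.4 complete the proof. ∎

## 6 Conclusion

In the game of [1], under Assumptions 2.1, 3.1 and 3.2, a leader who can commit to public messages needs no noisy, partial or state-dependent announcements in the mean field limit. A deterministic calendar computed from (3.11) is optimal, and it is $O(N^{-1/2})$-optimal for a large finite population. Even with constant coefficients, it can alternate arbitrarily many times between silence and disclosure as the horizon grows.

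The proof uses the fact that the leader's relevant private information is one-dimensional, so that the prices $\chi$ and $\gamma$ are numbers. It does not cover a vector state of the leader, a leader who observes the common noise, or different messages to different followers.

## References

[1] Y. Si, J. Shi, Linear-quadratic mean field Stackelberg stochastic differential game with partial information and common noise, arXiv:2405.03102.

[2] J.-M. Lasry, P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007), 229–260.

[3] M. Huang, R. P. Malhamé, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle, *Commun. Inf. Syst.* 6 (2006), 221–252.

[4] J. Yong, A leader-follower stochastic linear quadratic differential game, *SIAM J. Control Optim.* 41 (2002), 1015–1041.

[5] J. Moon, T. Başar, Linear quadratic mean field Stackelberg differential games, *Automatica* 97 (2018), 200–213.

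[6] E. Kamenica, M. Gentzkow, Bayesian persuasion, *Amer. Econ. Rev.* 101 (2011), 2590–2615.

[7] M. O. Sayin, E. Akyol, T. Başar, Hierarchical multi-stage Gaussian signaling games: strategic communication and control, arXiv:1609.09448.

[8] I. Ball, Dynamic information provision: rewarding the past and guiding the future, *Econometrica* 91 (2023), 1363–1391.

[9] R. Aïd, O. Bonesini, G. Callegaro, L. Campi, Continuous-time persuasion by filtering, arXiv:2410.07735.

[10] Z. Gu, J. Zhang, On information controls, arXiv:2602.07318.

[11] P. Bergault, P. Cardaliaguet, C. Rainer, Mean field games in a Stackelberg problem with an informed major player, arXiv:2311.05229.

[12] P. Bergault, P. Cardaliaguet, W. Yan, Optimal hedging of an informed broker facing many traders, arXiv:2506.08992.

[13] J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, *SIAM J. Control Optim.* 51 (2013), 2809–2838.

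[14] I. Karatzas, S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.
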